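# How Deep Must a Reach–Avoid Neural Operator Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural operator for a reach–avoid game turns a new obstacle into a value function in one forward pass. However, the latency of that pass is set by the depth of the network, which universal approximation leaves undetermined. In this paper, we study the depth needed for accuracy ε on Lipschitz avoid functions. For a broad class of underactuated systems, we prove a dichotomy for monotone DeepONets of polynomial size. If the Hamiltonian is concave, depth O(log(1/ε)) suffices for every target. Otherwise, the optimal depth for the worst target is 1/ε up to logarithmic factors. The lower bound is unconditional and holds already with three state variables. Its proof builds monotone circuits out of obstacles and then applies communication complexity. For the same games, ReLU DeepONets with weights of either sign achieve polylogarithmic depth and polynomial size if and only if P is contained in nonuniform NC. Finally, we show that an arbitrarily weak wind moves a fixed-wing aircraft from the first regime to the second.

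## I. Introduction

*Real-time safety verification* requires a certificate to be updated as soon as an obstacle changes. Parallel hardware can absorb a large amount of arithmetic, but it cannot shorten a long chain of dependent operations. It is therefore natural to ask how much of a reachability computation is inherently sequential.

A *reach–avoid differential game* encodes the certificate in a value function that solves a Hamilton–Jacobi–Isaacs (HJI) variational inequality [2]. Kokolakis et al. [1] study the *solution operator* that sends the avoid function to this value function. They prove that it is 1-Lipschitz and that their RA-PI-DeepONet can approximate it uniformly on compact classes. However, their theorem gives no bound on depth.

The *complexity of neural operators* has mostly been measured by the number of parameters or basis functions [3], [4]. For *monotone neural networks*, which preserve order by construction, Mikulincer and Reichman [5] obtain size lower bounds from circuit complexity. Links between ReLU depth and circuit complexity appear in [6]. However, the hard functions there are built for the purpose and do not arise from a prescribed control system.

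The closest result for continuous games is due to Reif and Tate [7]. They simulate alternating computation with polyhedral obstacles and show that a particular pursuit game is hard for exponential time. We also compute with obstacles, but we do so for every system that satisfies a sign condition at one state, and at a scale that gives the optimal depth exponent. We know of no earlier depth lower bound or classification for the reach–avoid operator.

*Contributions.* This paper makes three contributions. First, we identify *contested states* and show that obstacles near any such state can implement monotone circuits. Second, we deduce that a monotone DeepONet of depth $\mathsf D$ and size $\mathsf S$ needs $\mathsf D\log\mathsf S\ge\epsilon^{-1+o(1)}$, which is sharp. We also show that the existence of shallow ReLU DeepONets is equivalent to a collapse of complexity classes. Finally, under a steering assumption, we prove that a state is contested exactly when the Hamiltonian is not concave there, which yields the dichotomy.

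*Notation.* The Euclidean norm is $\|\cdot\|$, and logarithms are to base two. Positive constants $c,C$ may depend on the game, the domain and the class of avoid functions, but not on $\epsilon$. Nonuniform NC is the class of languages with bounded fan-in Boolean circuits of polynomial size and polylogarithmic depth.

## II. Reach–Avoid Differential Games

In this section, we recall the solution operator and introduce the condition that governs its depth.

Consider the system
$$\dot x=F(x,u,d)\triangleq f(x,u)+g(x,d),\qquad x\in\mathbb R^n,\quad t\in[t_0,t_{\rm f}],$$
where $u$ and $d$ range over nonempty compact sets $U$ and $D$. The maps $f$ and $g$ are bounded, continuous, and Lipschitz in $x$ uniformly in the inputs. The sets $P(x)\triangleq f(x,U)$ and $Q(x)\triangleq g(x,D)$ are convex. This covers input-affine systems with convex input sets. Let $c_F\triangleq\sup\|F\|$, and define the Hamiltonian
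$$H(x,p)\triangleq\min_{u\in U}p\cdot f(x,u)+\max_{d\in D}p\cdot g(x,d).$$

Fix a bounded Lipschitz reach function $r$. For a bounded Lipschitz avoid function $a$, the value function is
$$V_a(t,x)\triangleq\inf_\gamma\sup_{d(\cdot)}\min_{\tau\in[t,t_{\rm f}]}\max\Big\{r(x(\tau)),\max_{\tau'\in[t,\tau]}a(x(\tau'))\Big\},$$
where $\gamma$ ranges over the nonanticipative strategies of the controller. By [2], as restated in [1], $V_a$ is bounded, Lipschitz, and the unique viscosity solution of
$$\max\{\partial_tV+\min\{0,H(x,\partial_xV)\},\ a-V\}=0,\qquad V(t_{\rm f},\cdot)=\max\{r,a\}.$$
Hence, $V_a$ depends on the dynamics only through $H$.

Let $\Omega$ be compact and let $\Omega'$ be its closed $c_F(t_{\rm f}-t_0)$-neighborhood. Fix $M,L>0$, and let $\mathcal A_{\rm c}$ consist of the $L$-Lipschitz functions $a:\mathbb R^n\to[-M,M]$. Their restrictions to $\Omega'$ form the compact class of [1]. The solution operator is $\mathcal T[a]\triangleq V_a|_{[t_0,t_{\rm f}]\times\Omega}$.

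Let $V^0$ be the obstacle-free value, obtained with $a\equiv-\sup|r|$. It is nondecreasing in $t$.

**Definition 1.** A state $x$ is

- *active* if $V^0(t_0,x)<0<r(x)$;
- *steerable* if the affine hull of $F(x,U,D)$ does not contain $0$, and $H(x,\xi)+H(x,-\xi)<0$ for some $\xi$;
- *contested* if $0\notin F(x,U,D)$, and there are $p_+,p_-\in\mathbb R^n$ with
$$H(x,p_\pm)>0,\qquad H\big(x,\pm(p_++p_-)\big)<0. \tag{1}$$

An active state lies outside the target and can reach it when there are no obstacles. At a steerable state, the drift is not spanned by the input directions, and $P(x)$ is wider than $Q(x)$ in at least one direction.

**Proposition 1.** *A steerable state $x$ is contested if and only if $H(x,\cdot)$ is not concave.*

*Proof.* We omit $x$. Since $H$ is positively homogeneous, it is concave if and only if it is superadditive, and superadditivity contradicts (1).

Conversely, suppose that $x$ is not contested. Choose $\ell$ with $\ell\cdot F(x,u,d)=1$ for all $u,d$, so that $H(p+k\ell)=H(p)+k$ for $k\in\mathbb R$. Let $E(p)\triangleq H(p)+H(-p)$. We claim that
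$$H(p)+H(p')\le H(p+p')\quad\text{whenever }E(p+p')<0. \tag{2}$$
Otherwise, there is $k$ with
$$H(p+p')<k<\min\{H(p)+H(p'),\,-H(-p-p')\}.$$
Write $k=k_1+k_2$ with $k_1<H(p)$ and $k_2<H(p')$. Then $p_+=p-k_1\ell$ and $p_-=p'-k_2\ell$ satisfy (1), a contradiction.

Applying (2) also to $-p,-p'$ shows that $E(p+p')<0$ implies $E(p)+E(p')<0$. Hence, the symmetric cone $\{E\ge0\}$ is closed under addition and is a subspace. It is proper by steerability. Thus $\{E<0\}$ is dense, and (2) extends to all $p,p'$ by continuity. ∎

Note that $H(x,\cdot)$ is concave exactly when $H(x,p)=\min_{v\in K(x)}p\cdot v$ for a compact convex set $K(x)$. Equivalently,
$$P(x)=K(x)+(-Q(x)). \tag{3}$$
This Minkowski summand condition is the classical "complete sweeping" condition of linear pursuit games [8].

## III. Depth of Reach–Avoid DeepONets

In this section, we specify the networks and give upper bounds on their depth. We then build circuits from obstacles, exhibit a hard circuit, and derive the lower bounds.

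### A. Architecture

A DeepONet has the form
$$\hat{\mathcal T}[a](t,x)=\sum_k\mathcal B_k\big(a(x_1),\dots,a(x_m)\big)\,\mathcal N_k(t,x)+\theta_0, \tag{4}$$
with fixed sensors $x_j\in\Omega'$ and arbitrary trunk functions $\mathcal N_k$. The branch network $\mathcal B$ is an acyclic graph. Each non-input node computes an affine function, a maximum or a minimum of any number of predecessors, or an *activation*, which is a function of at most $3^n$ predecessors.

The *size* $\mathsf S\ge2$ counts the nodes and edges of $\mathcal B$, and the *depth* $\mathsf D$ counts the nodes on a longest path. The DeepONet is *$\epsilon$-accurate* if $|\hat{\mathcal T}[a]-\mathcal T[a]|\le\epsilon$ on $[t_0,t_{\rm f}]\times\Omega$ for every $a\in\mathcal A_{\rm c}$.

It is *monotone* if all weights and trunk functions are nonnegative and all activations are nondecreasing in each argument. Such a network shares with $\mathcal T$ the property that raising $a$ never enlarges the reach–avoid set. The class includes unrolled monotone finite-difference schemes with nearest-neighbor stencils. It also permits arbitrary long-range connections and real weights of unlimited precision.

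### B. Upper Bounds

The upper bounds combine two standard ideas: dynamic programming and repeated doubling in time (see, e.g., [9]).

**Theorem 1.** *For every $\epsilon\in(0,1/4)$, there is an $\epsilon$-accurate monotone DeepONet of size at most $\epsilon^{-C}$ and depth at most $C/\epsilon$, whose branch uses only constants, minima and maxima. If $H(x,\cdot)$ is concave for every $x$, then depth $C\log(1/\epsilon)$ suffices.*

*Proof.* Let $\Delta=(t_{\rm f}-t_0)/N$ and $t_k=t_0+k\Delta$. Let $[\cdot]$ denote rounding to the lattice $\Delta^2\mathbb Z^n$. On this lattice, define $W_N\triangleq\max\{r,a\}$ and
$$W_k(y)\triangleq\max\Big\{a(y),\min\Big\{r(y),\max_d\min_uW_{k+1}\big(y+[\Delta f(y,u)]+[\Delta g(y,d)]\big)\Big\}\Big\}.$$
This is the value of a discrete game that starts at $y_k=y$, in which $d_i$ is announced before $u_i$. Its cost is $\min_{j\ge k}\max\{r(y_j),a(y_k),\dots,a(y_j)\}$. If a trajectory satisfies $\|x(t_i)-y_i\|\le C\Delta$ for all $i$, then the continuous and discrete costs differ by at most $C\Delta$. Each player can enforce this closeness while following an optimal discrete strategy, as follows.

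The adversary holds $d_i$ on $[t_i,t_{i+1}]$. It then defines $u_i$ by
$$\Delta f(y_i,u_i)=\int_{t_i}^{t_{i+1}}f(y_i,u(t))\,dt,$$
which is possible by convexity. In this case, put $e_i=x(t_i)-y_i$.

The controller defines $d_i$ by averaging $g(y_i,d(t))$ in the same way. It applies its reply $u_i$ one interval later, and uses an arbitrary $u_{k-1}$ on the first interval. In this case, put $e_i=x(t_i)+\Delta f(y_i,u_{i-1})-y_i$.

In both cases, $\|e_k\|\le C\Delta$ and $\|e_{i+1}\|\le(1+C\Delta)\|e_i\|+C\Delta^2$. Hence, $|W_k(y)-V_a(t_k,y)|\le C\Delta$.

Take as trunk functions the piecewise linear nodal functions of the space–time grid. By Gronwall's inequality, $V_a$ is Lipschitz uniformly in $a\in\mathcal A_{\rm c}$, so interpolation adds an error of $C\Delta$. All lattice points involved lie within $C\Delta$ of $\Omega'$, and reading $a$ at a nearest point of $\Omega'$ adds another $C\Delta$. The recursion has depth $O(N)$ and size polynomial in $N$. Taking $N=\lceil C/\epsilon\rceil$ proves the first claim.

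Now suppose that $H$ is concave in $p$. The sets $K(x)$ in (3) lie in $F(x,U,D)$. They are Lipschitz in the Hausdorff metric because their support functions are Lipschitz in $x$. Every bounded Lipschitz map with nonempty compact convex values has the form $K(x)=\tilde f(x,\mathbb B)$, where $\tilde f$ is Lipschitz and $\mathbb B$ is the closed unit ball [10, Ch. 9]. Since $V_a$ depends only on $H$, we may assume that $g=0$.

Let $B_j(y,y')$ be the minimum, over discrete trajectories from $y$ to $y'$ with at most $j$ steps, of the largest value of $a$ along the trajectory. Omitting pairs with no such trajectory, we have
$$B_{i+j}(y,y'')=\min_{y'}\max\{B_i(y,y'),B_j(y',y'')\},$$
$$W_k(y)=\min_{y'}\max\{r(y'),B_{N-k}(y,y')\}.$$
Splitting each index in half computes all $W_k$ in depth $O(\log N)$ and polynomial size. ∎

### C. Circuits Built from Obstacles

A *board* of length $N\ge1$ has vertices $(i,j)$, where $0\le i\le N$ and $j$ ranges over a finite integer interval containing $0$. Each edge has a sign and goes from some $(i,j)$ to some $(i+1,j')$ with $|j'-j|\le1$. Edges of the same sign do not cross, although they may share endpoints. Every vertex with $i<N$ has an outgoing edge of each sign.

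Given a bit $b_e$ for every edge, call $e$ *blocked* if $b_e=1$. Define $\operatorname{val}(N,j)\triangleq0$ and
$$\operatorname{val}(v)\triangleq\min_{\sigma=\pm}\ \max_{e=(v,v')\text{ of sign }\sigma}\max\{b_e,\operatorname{val}(v')\}. \tag{5}$$
The value of the board is $\operatorname{val}(0,0)$.

A *cellular circuit* of height $h$ and cell size $w$ is a Boolean circuit of binary min and max gates with the following layout. Its input bits and gates are divided among cells $(i,j)$, $0\le j\le i\le h$, with at most $w$ per cell. A gate in cell $(i,j)$ reads only from cells $(i,j)$, $(i+1,j)$ and $(i+1,j+1)$.

**Lemma 1.** *Every such circuit is computed by a board of length $O((h+1)w^2)$, with the input bits placed on distinct edges and all other edge bits fixed.*

*Proof.* Regard each $j$ as a register, initially zero, that is updated as $i$ decreases. One level of a board can perform any of the following operations on adjacent registers $j,j'$. Edges are unblocked unless stated otherwise.

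- To keep or copy a value, send edges of both signs from $j$ to the source register.
- For a maximum, send edges of both signs from $j$ to both registers.
- For a minimum, use a $+$ edge $j\to j$ and a $-$ edge $j\to j'$.
- For a maximum with an input bit, use a $+$ edge $j\to j$ carrying that bit and a blocked $-$ edge $j\to j$.
- For a swap, use a $+$ edge $j\to j'$, a $-$ edge $j'\to j$, a blocked $-$ edge $j\to j$, and a blocked $+$ edge $j'\to j'$.

In the first four operations, $j'$ keeps its value. No edges of equal sign cross, and operations on disjoint pairs can share a level.

Give each column of cells a block of $2w+1$ registers. One register stays zero, and two banks of $w$ registers serve the even and odd rows. Using swaps, each gate or input bit of cell $(i,j)$ is evaluated in $O(w)$ levels within blocks $j$ and $j+1$. In each row, the cells with even $j$ are processed in parallel, followed by those with odd $j$. Finally, number the registers so that the output is in register $0$. ∎

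The next proposition is the main construction. The controller is confined between thin plates and chooses one of two layers, while the adversary chooses the route within that layer. If the adversary leaves the routes, the controller slips past the edge of a plate and escapes.

**Proposition 2.** *Let $x^*$ be active and contested. There are $\bar t\in[t_0,t_{\rm f})$ and $c>0$ with the following property. For every sufficiently small $\epsilon$ and every board of length $N\le c/\epsilon$, there are functions $a^0$ and $a^e$ such that, for every choice of edge bits $b$, the function*
$$a_b\triangleq\max\Big\{a^0,\max_{e:\,b_e=1}a^e\Big\} \tag{6}$$
*belongs to $\mathcal A_{\rm c}$ and satisfies $a_b(x^*)=-2\epsilon$. Moreover, $V_{a_b}(\bar t,x^*)\ge2\epsilon$ if the board has value $1$, and $V_{a_b}(\bar t,x^*)\le-2\epsilon$ if it has value $0$.*

*Proof. Step 1: Coordinates.* By convex separation and (1), there are a vector $\ell$ and inputs $d^\pm,u^\pm$ such that, at $x=x^*$ and for all $u,d$,
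$$\ell\cdot F(x,u,d)>0,\qquad p_\pm\cdot F(x,u,d^\pm)>0,\qquad\pm(p_++p_-)\cdot F(x,u^\pm,d)>0.$$
These inequalities hold with a uniform margin on a ball about $x^*$ on which also $r\ge r(x^*)/2$. Every trajectory from $x^*$ stays in this ball for some fixed time $\tau_0>0$.

Let $\rho=1/100$ and define
$$(s,z,y)=\Pi(x)\triangleq\frac1\delta\left(\ell\cdot(x-x^*),\ \frac{(p_+-p_-)\cdot(x-x^*)}{\alpha},\ \frac{(p_++p_-)\cdot(x-x^*)}{\alpha\beta}\right).$$
Note that $\pm z+\beta y=2p_\pm\cdot(x-x^*)/(\alpha\delta)$. Choose first $\alpha>0$ and then $\beta\in(0,\rho/8]$ small, independently of $\delta$. Then, in the ball, $\dot s\ge c/\delta$ and
$$\pm\dot z+\beta\dot y\ge\dot s\qquad\text{when }d=d^\pm, \tag{7}$$
$$\pm\dot y\ge(10/\rho)(\dot s+|\dot z|)\qquad\text{when }u=u^\pm. \tag{8}$$
Distances in these coordinates are measured in the maximum norm. Set $\delta=C\epsilon$, with $C$ so large that a distance of at least $\rho/2$ in these coordinates implies a Euclidean distance of at least $4\epsilon/L$ between states.

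Let $t^*\in(t_0,t_{\rm f})$ be the first zero of $V^0(\cdot,x^*)$. Put $\bar t=\max\{t_0,t^*-\tau_0\}$, and write $V^0(\bar t,x^*)=-4\eta<0$. Choose $t_1\in(\bar t,t^*)$ so close to $\bar t$ that, with $R\triangleq c_F(t_1-\bar t)$,
$$V^0(t_1,x)\le-3\eta,\qquad V^0(t,x)\ge-\eta\qquad\text{for }t\ge t^*,\ \|x-x^*\|\le2R. \tag{9}$$
If $N\le c/\epsilon$ with $c$ small, then every trajectory from $(\bar t,x^*)$ has $s\ge2N+1$ throughout $[t_1,t^*]$.

*Step 2: Obstacles.* In the $(s,z)$ plane, draw vertex $(i,j)$ as the segment $[2i-\frac12,2i+\frac12]\times\{j\}$. Draw an edge from $(i,j)$ to $(i+1,j')$ as the segment from $(2i+\frac12,j)$ to $(2i+\frac32,j')$. Let $\Sigma^\pm$ be the union of all vertices and all edges of sign $\pm$, and let $\varrho^\pm(s,z)$ be the distance to $\Sigma^\pm$. Define $O_b\subset\mathbb R^3$ as the union of

- the two *covers* $\{\varrho^\pm\le\rho,\ y=\pm2\}$;
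- the *partitions* $\{|s-2i-1|\le\frac12,\ y=0\}$ for $0\le i<N$;
- the *plugs* $\{s=s_e,\ |z-z_e|\le\rho,\ 0\le\sigma y\le2\}$, one for each blocked edge $e$, where $\sigma$ is its sign and $(s_e,z_e)$ its midpoint.

Let $\tilde O_b\triangleq\{x:\Pi(x)\in O_b,\ \|x-x^*\|\le R\}$ and
$$a_b(x)\triangleq\max\{-2\epsilon,\ 2\epsilon-L\operatorname{dist}(x,\tilde O_b)\}.$$
This function has the form (6) and belongs to $\mathcal A_{\rm c}$ for small $\epsilon$. It equals $-2\epsilon$ whenever $\Pi(x)$ is at least $\rho/2$ from $O_b$, and in particular at $x^*$.

*Step 3: Boards of value 1.* Fix a strategy of the controller. Until $O_b$ is hit, the adversary builds a reference path $z^{\rm ref}(s)$ along the board, starting at $(0,0)$. On leaving a vertex of value $1$, at $s=2i+\frac12$, it reads the sign $\sigma$ of $y$. Here $y\ne0$ because of the partition. By (5), it can continue along an edge of sign $\sigma$ that is blocked or leads to a vertex of value $1$. Since the last level has value $0$, this path eventually uses a blocked edge.

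Let $\chi=z-z^{\rm ref}(s)$. Choose a sampling period during which $\chi$ changes by at most $\rho/2$. On each period, the adversary holds $d^+$ if $\chi\le0$ at its start, and $d^-$ otherwise. Since the controller is nonanticipative, this defines $d(\cdot)$ inductively.

The reference path has slope at most $1$. Hence, by (7), $\pm\chi+\beta y$ is nondecreasing under $d^\pm$. A maximal run of $d^+$ starts with $\chi\ge-\rho/2$ and has $\chi\le\rho/2$ throughout. As long as $|y|\le2$, it also has $\chi\ge-\rho/2-4\beta\ge-\rho$. Runs of $d^-$ are symmetric, so $|\chi|\le\rho$ as long as $|y|\le2$.

Along an edge, $y$ cannot change sign without hitting a partition. Therefore, $|y|$ cannot reach $2$ without hitting a cover. If neither happens, the trajectory hits the plug of the blocked edge. In every case it meets $\tilde O_b$ before time $t_1$, and $r\ge r(x^*)/2$ until then. Thus the cost is at least $2\epsilon$.

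*Step 4: Boards of value 0, up to time $t_1$.* The controller tracks a piecewise constant height $y^{\rm ref}$. At each sampling instant it selects $u^+$ if $y<y^{\rm ref}$, and $u^-$ otherwise. Sampling restarts whenever $y^{\rm ref}$ changes, and the period is so short that $y$ changes by at most $1/4$ in it. After each change, $y$ moves monotonically to $y^{\rm ref}$ and then stays within $1/4$ of it. All moves below have length at most $5$. By (8), $(s,z)$ changes by at most $\rho/2$ during a move.

At $s=2i$ with $i<N$, suppose that $|z-j|<2\rho$ and $\operatorname{val}(i,j)=0$. This holds initially. The controller selects a minimizing sign $\sigma$ in (5) and sets $y^{\rm ref}=\sigma$. All edges of sign $\sigma$ leaving $(i,j)$ are then unblocked and lead to vertices of value $0$. For $s\ge2N$, it keeps the last sign.

At the first time that $\varrho^\sigma=2\rho$, the controller starts to *escape*: it freezes $\sigma$ and sets $y^{\rm ref}=3\sigma$ until time $t_1$. The escape is complete when $y=3\sigma$. Until then, $\varrho^\sigma<3\rho$.

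We check that the supposition propagates. In the strip $2i-\frac14\le s\le2i+\frac54$, group each vertex of level $i$ with its outgoing edges of sign $\sigma$. Since these edges do not cross, different groups are vertically at least $1/4$ apart. Since slopes are at most $1$, the groups are at distance at least $1/8>6\rho$. The same holds in the strip $2i+\frac34\le s\le2i+\frac94$ for the vertices of level $i+1$, grouped with their incoming edges.

By continuity, until an escape is complete, the path stays within $3\rho$ of the group of $(i,j)$ for $2i\le s\le2i+\frac98$. At $s=2i+1$ it is near one edge of this group, and it stays near the group of that edge's head up to $s=2i+2$. Hence, the supposition holds at level $i+1$ unless an escape has started.

The trajectory stays at least $\rho/2$ from $O_b$. After a complete escape, this follows from $|y|\ge11/4$. Before that, we check each part of $O_b$.

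- *Covers.* Before an escape, $|y|\le5/4$. During an escape, $\varrho^\sigma\ge3\rho/2$ and $\sigma y\ge-5/4$.
- *Partitions and plugs of sign $-\sigma$.* We have $\sigma y\ge3/4$ unless $s$ is within $\rho$ of an even integer.
- *Plugs of sign $\sigma$.* Those at $s=2i+1$ belong to groups other than that of $(i,j)$, so they are at least $1/8-4\rho$ away.

*Step 5: Reaching the target.* At time $t_1$, the controller switches to a strategy that guarantees $\min r\le-2\eta$ in the obstacle-free game. Such a strategy exists by (9). Let $\tau$ be the first time at which $r\le-2\eta$. For $t_1\le t\le\tau$, the continuation of this strategy shows that $V^0(t,x(t))\le-2\eta$.

If $t\ge t^*$, then (9) gives $\|x(t)-x^*\|>2R$, so $x(t)$ is at least $R$ from $\tilde O_b$. If $t\le t^*$, then $s\ge2N+1$, whereas $O_b\subset\{s\le2N+\frac12+\rho\}$. Hence, for small $\epsilon$, we have $a_b=-2\epsilon$ along the entire trajectory up to $\tau$, and the cost is at most $-2\epsilon$. ∎

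### D. A Hard Cellular Circuit

In the *Karchmer–Wigderson game* [11] of a monotone Boolean function $\Phi$, Alice holds $b\in\Phi^{-1}(1)$ and Bob holds $b'\in\Phi^{-1}(0)$. They must find an index $e$ with $b_e=1$ and $b'_e=0$. We use two known facts about protocols with public randomness.

**(F1)** Deciding with error at most $1/3$ whether two subsets of an $h$-element set are disjoint requires $\Omega(h)$ bits, even if they are promised to share at most one element [12].

**(F2)** Two $m$-bit integers can be compared with error at most $\eta$ using $O(\log(m/\eta))$ bits [13].

The next lemma adapts the pebbling lower bounds of Huynh and Nordström [14] and Göös and Pitassi [15]. We use the gadget and reduction of [15] and the generation function of Raz and McKenzie [16]. We include a proof because we need the cellular layout, which we obtain from multiscale unpredictable paths in the style of [17].

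**Lemma 2.** *For every large $h=2^\lambda$, there is a cellular circuit of height $h$ and cell size $O(\lambda^4)$ whose Karchmer–Wigderson game requires $\Omega(h)$ bits at error $1/10$.*

*Proof. The circuit.* Let $q=48\lambda^2$. Put a root $o$ in cell $(0,0)$ and $q$ vertices in every other cell, and call all of these *main vertices*. Join each main vertex of cell $(i,j)$, $i<h$, by its own full binary tree to the $2q$ main vertices of cells $(i+1,j)$ and $(i+1,j+1)$. Assign the inner vertices of this tree to cell $(i,j)$. Each cell now has $O(q^2)$ vertices. The vertices of row $h$ are sinks, and every other vertex $v$ has two children $v',v''$.

For $k\in\mathbb Z_4$, let $G_{v,k}$ be an input bit $b_{v,k}$ if $v$ is a sink. Otherwise, using new input bits, let
$$G_{v,k}\triangleq\max_{k',k''\in\mathbb Z_4}\min\{b_{v,k,k',k''},\,G_{v',k'},\,G_{v'',k''}\}.$$
The output is $\Phi=G_{o,1}$. This is a cellular circuit with cell size $O(q^2)$.

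Suppose that Alice and Bob hold labels $A_v,B_v\in\mathbb Z_4$, respectively, with $A_o=B_o=1$. Call the pair $(v,k)$ *marked* if $k+B_v\in\{2,3\}$, and call $v$ marked if $(v,A_v)$ is.

Alice sets to $1$ exactly the bits $b_{v,A_v}$ and $b_{v,A_v,A_{v'},A_{v''}}$. By induction, all $G_{v,A_v}$ equal $1$, so $\Phi=1$. Bob sets to $0$ exactly the bits $b_{v,k}$ with $(v,k)$ marked, and the bits $b_{v,k,k',k''}$ with $(v,k)$ marked and both $(v',k')$ and $(v'',k'')$ unmarked. By induction, $G_{v,k}=0$ for all marked pairs, so $\Phi=0$. A correct answer to the game thus names a marked vertex with no marked child.

*Random paths.* Attach independent uniform variables $\omega_I\in[0,1]$ to the dyadic intervals $I\subset(0,h]$ of lengths $1,2,\dots,h/2$. Define
$$Z_t\triangleq\Big\lfloor\frac1\lambda\sum_I\omega_I\,\big|I\cap(0,t]\big|\Big\rfloor,\qquad t=0,\dots,h.$$
This walk has steps in $\{0,1\}$. For each $0\le i<h$, independently, obtain $Z^i$ by resampling the variables with $I\subset(i,h]$. The pair $(Z,Z^i)$ is exchangeable, and the two walks agree up to time $i$.

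For $t>i$, the interval $(i,t]$ contains some $I$ with $|I|\ge(t-i)/4$. Conditioning on all variables except the resampled $\omega_I$ gives
$$\Pr[Z^i_t=j\mid\omega]\le\frac{4\lambda}{t-i}.$$
Given $\omega$, the number of $i<t$ with $Z^i_t=j$ is therefore a sum of independent indicators with mean at most $8\lambda^2=q/6$. By Chernoff's bound, it reaches $q$ with probability at most $2^{-q}$. With probability $1-o(1)$, it is less than $q$ for every cell $(t,j)$.

On this event, independently in each cell $(t,j)$ with $t\ge1$, assign distinct main vertices uniformly at random to those walks among $Z,Z^0,\dots,Z^{t-1}$ that visit the cell. This lifts $Z$ to a path $\pi$ from the root to a sink. It lifts $Z^i$ to a path $\pi^i$ that follows $\pi$ up to its main vertex in row $i$. Since the trees have disjoint sets of inner vertices, the sets $\pi^i\setminus\pi$ are pairwise disjoint. Moreover, $\pi^i$ and $\pi$ end at different sinks.

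For each fixed $i$, the pair $(\pi,\pi^i)$ agrees with an exchangeable pair with probability $1-o(1)$. Indeed, on the exceptional event we may apply the same lifting rule to $Z$ and $Z^i$ alone, and this rule is symmetric in the two walks.

*The reduction.* Let $X,Y\in\{0,1\}^h$, indexed by $0\le i<h$, be an instance of (F1). The players sample the paths publicly and answer arbitrarily on the exceptional event. They set $(A_v,B_v)$ equal to $(1,1)$ on $\pi$, to $(X_i,Y_i)$ on $\pi^i\setminus\pi$, and to $(0,0)$ elsewhere.

Independently at each $v\ne o$, they replace $(A_v,B_v)$ by $(1-A_v,-B_v)$ with probability $1/2$, and then add $(k,-k)$ for a uniform $k\in\mathbb Z_4$. This preserves the marking and makes the pair uniform among all pairs with that marking. Hence, the law of the labels depends only on the set of marked vertices. The players now run a protocol for the game with fresh randomness.

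If $X$ and $Y$ are disjoint, the marked set is $\pi$. The protocol then names the sink of $\pi$ with probability at least $9/10-o(1)$. If they meet only at $i$, the marked set is $\pi\cup\pi^i$. By exchangeability, the protocol then names the sink of $\pi$ with probability at most $1/2+o(1)$. A constant number of repetitions distinguishes the two cases, and (F1) completes the proof. ∎

### E. Lower Bounds and the Dichotomy

**Theorem 2.** *Suppose that $\Omega$ contains an active contested state. Then, for all sufficiently small $\epsilon$, every $\epsilon$-accurate monotone DeepONet satisfies*
$$\mathsf D\log\mathsf S\ \ge\ \frac{c}{\epsilon\,\log^9(1/\epsilon)}.$$

*Proof.* By Lemma 1, the circuit $\Phi$ of Lemma 2 is computed by a board of length $O(h\log^8h)$. Hence, Proposition 2 applies with $h$ of order $\epsilon^{-1}\log^{-8}(1/\epsilon)$.

Given $b\in\Phi^{-1}(1)$ and $b'\in\Phi^{-1}(0)$, Alice evaluates the network on $a_b$ and Bob evaluates it on $a_{b'}$. At the query point $(\bar t,x^*)$, the sum (4) is one more affine node with nonnegative weights. Alice's value there exceeds Bob's.

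By monotonicity, every non-input node at which Alice's value is larger has a predecessor with the same property. At an affine, maximum or minimum node, the players find one by repeatedly halving the set of predecessors and comparing partial sums, maxima or minima. At an activation, they compare all predecessors. After at most $k=C\mathsf D\log\mathsf S$ comparisons, they reach a sensor with $a_b(x_j)>a_{b'}(x_j)$.

By (6), Alice can name an edge $e$ with $b_e=1$ and $a^e(x_j)=a_b(x_j)$. Necessarily $b'_e=0$, so $e$ carries an input bit and solves the game.

If $k>h$, we are done. Otherwise, note that $\Phi$ has $m=O(h^2\log^4h)$ input bits. Each compared quantity is a fixed function of these bits, so its value can be replaced by its rank among at most $2^m$ real numbers. By (F2), each comparison costs $O(\log h)$ bits at error $1/(10h)$. Lemma 2 now gives $k\log h\ge ch$, which is the claim. ∎

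In particular, a monotone DeepONet of fixed depth needs size at least $\exp(\epsilon^{-1+o(1)})$.

The proof uses only the sign of the output at one point, on obstacles for which the true value has margin $2\epsilon$. It therefore also applies to deciding membership in the reach–avoid set. Since $a_b(x^*)$ does not depend on $b$, the bound persists when a monotone DeepONet is placed inside the hard boundary-condition ansatz and mask of [1].

**Theorem 3.** *Suppose that the steerable states are dense in $\mathbb R^n$. For a sufficiently large fixed $C_0$, let $\mathsf D^*(\epsilon)$ be the least depth of an $\epsilon$-accurate monotone DeepONet of size at most $\epsilon^{-C_0}$.*

*(i) If $H(x,\cdot)$ is concave for every $x$, then $\mathsf D^*(\epsilon)=O(\log(1/\epsilon))$ for every $r$ and $\Omega$.*

*(ii) Otherwise, there are $r$ and $\Omega$ such that, for all small $\epsilon$,*
$$\frac{c}{\epsilon\log^{10}(1/\epsilon)}\le\mathsf D^*(\epsilon)\le\frac C\epsilon. \tag{10}$$
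*In fact, (10) holds whenever $H(x,\cdot)$ is not concave at some active interior point $x$ of $\Omega$.*

*Proof.* The upper bounds are Theorem 1. Activity and nonconcavity are open conditions on $x$. If both hold at an interior point of $\Omega$, then both hold at a steerable point of $\Omega$. That point is contested by Proposition 1, and Theorem 2 gives (10).

If (i) does not apply, the same density argument gives a contested state $x^*$. Let $\Omega$ be a ball about it. With $\ell$ as in the proof of Proposition 2, let $r$ be $\kappa-\ell\cdot(x-x^*)$ truncated to $[-1,1]$. For small $\kappa>0$, the state $x^*$ is active. ∎

Next, we allow weights and trunk functions of either sign. Call $\mathcal T$ *shallow* if, for some $C$ and every $\epsilon\in(0,1/4)$, it has an $\epsilon$-accurate DeepONet with ReLU activations, size at most $\epsilon^{-C}$ and depth at most $\log^C(1/\epsilon)$, whose parameters and trunk values are bounded in magnitude by $\exp(\epsilon^{-C})$.

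**Theorem 4.** *Suppose that $\Omega$ contains an active contested state. Then $\mathcal T$ is shallow if and only if P is contained in nonuniform NC.*

*Proof.* Suppose that $\mathcal T$ is shallow. A language in P has circuits of polynomial size $w$ that are monotone in the input literals. Regard such a circuit as a single cell, and apply Lemma 1 and Proposition 2 with $\epsilon=c/w^2$. The sign of the DeepONet output at $(\bar t,x^*)$ decides the language.

By (6), each sensor value is a maximum of constants selected by the literals. The network amplifies rounding errors by at most $\exp(w^{O(1)})$. Hence, fixed-point arithmetic with $w^{O(1)}$ bits evaluates the output to within $\epsilon/2$. Sums, products, maxima and minima of polynomially many such numbers have circuits of polynomial size and polylogarithmic depth. Thus the language is in nonuniform NC.

Conversely, assume the inclusion. Let $W$ be a branch output of the network of Theorem 1 at accuracy $\epsilon/2$. Treating its constants as inputs, $W$ is a min–max circuit in polynomially many variables $w_1,\dots,w_m\in[-M',M']$, where $M'=\max\{M,\sup|r|\}$. For every threshold $\theta$,
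$$\mathbf 1[W>\theta]=W\big(\mathbf 1[w_1>\theta],\dots,\mathbf 1[w_m>\theta]\big).$$
Circuit evaluation is in P, so the Boolean function on the right has a circuit of polynomial size and polylogarithmic depth. Implement its gates by $\min$, $\max$ and $v\mapsto1-v$, which preserve $[0,1]$.

Use one copy for each $\theta\in\{-M',-M'+\kappa,\dots\}\cap[-M',M']$, and feed it the values
$$\min\{1,\max\{0,(w_j-\theta)/\kappa\}\},\qquad j=1,\dots,m.$$
These are the required indicators for all but at most $m$ thresholds. Hence, $-M'$ plus $\kappa$ times the sum of the outputs is within $(m+1)\kappa$ of $W$. Take $\kappa=\epsilon/(2m+2)$. Since the trunk functions form a partition of unity, the resulting DeepONet is $\epsilon$-accurate. ∎

## IV. Examples

In this section, we apply the results to a planar vehicle and to a fixed-wing aircraft.

### A. Planar Vehicle Among Moving Obstacles

Let $x=(x_0,q)\in\mathbb R\times\mathbb R^2$, with $\dot x_0=1$ and $\dot q=u+d$. An avoid function then describes moving obstacles in the plane. If $U$ is wider than $D$ in some direction, every state is steerable.

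Let $0<\kappa<1$, and suppose that $\Omega$ has an active interior point. Theorem 3 gives the following values of $\mathsf D^*(\epsilon)$.

| | $D=[-\kappa,\kappa]^2$ | $D=\{\lVert d\rVert\le\kappa\}$ |
|---|---|---|
| $U=[-1,1]^2$ | $O(\log(1/\epsilon))$ | $\epsilon^{-1+o(1)}$ |
| $U=\{\lVert u\rVert\le1\}$ | $\epsilon^{-1+o(1)}$ | $O(\log(1/\epsilon))$ |

On the diagonal, (3) holds because $U=(1-\kappa)U+(-D)$. Off the diagonal, it fails because a sum with a disk has no corners, and a sum with a square has flat sides. Thus the exponent is determined by the shapes of the input sets.

### B. 3D-UAV

Consider a fixed-wing model of the type used in [1]. Its position obeys $\dot q=v\,\mathbf e+d$, where the unit vector $\mathbf e$ is determined by the heading and flight path angles. The controller chooses the rates of both angles and of the airspeed $v$ from a box with $0$ in its interior. The wind satisfies $\|d\|\le\kappa$. We truncate the dynamics at large speeds so that they are bounded.

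If $\kappa=0$, then $H$ is concave and logarithmic depth suffices. If $\kappa>0$, every state with $v>\kappa$ is contested. Indeed, $\dot q$ cannot vanish there. Let $\zeta$ be a unit position covector orthogonal to $\mathbf e$, and let $\xi$ be the heading covector. Then $H(x,\pm\zeta)=\kappa>0$ and $H(x,\pm\xi)<0$, so $p_\pm=\pm\zeta+\mu\xi$ satisfy (1) for small $\mu>0$.

Hence, by Theorems 1 and 2, the bounds (10) hold as soon as $\Omega$ contains an active state with $v>\kappa$, however weak the wind is. The constants depend on $\kappa$. The hard obstacles depend on heading as well as position, as the class $\mathcal A_{\rm c}$ permits. The bound does not concern the finite-parameter families of disks and spheres used in the experiments of [1].

## V. Conclusion

We showed that one active contested state forces monotone DeepONets of polynomial size to have depth $\epsilon^{-1+o(1)}$. For such games, these networks cannot improve on the depth of time stepping by more than logarithmic factors. For steerable systems, the only way to avoid this for all targets is a concave Hamiltonian, and then logarithmic depth suffices. For ReLU networks with signed weights, excluding polylogarithmic depth is equivalent to separating P from nonuniform NC. The classification remains open when the inputs span the drift, and when the disturbance set is at least as wide as the control set in every direction.
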